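# A SHORT PROOF OF THE CONVERGENCE RATES OF UNIMODAL TILTED KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall and Huang (2002) made a kernel density estimator unimodal by reweighting the data. They bounded the integrated squared error of the result and showed that, for sufficiently light tails, it is asymptotic to that of the unconstrained estimator. We give a short, elementary proof of their theorem. The setting is theirs: a smooth, symmetric, compactly supported unimodal kernel, a nonrandom bandwidth of size $n^{-1/5}$, and a strictly unimodal density with two bounded, square-integrable derivatives and negative curvature at its mode. A single exponential inequality shows that an explicit set of weights achieves unimodality, and second moments bound the cost of using them. No Gaussian approximation is required. The argument also removes two of the three tail conditions, weakens the third, and improves the rate for power divergences with bounded weights. In particular, first-order equivalence for the $L_2$ criterion extends to normal data.

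*Key words and phrases:* Biased bootstrap, exponential inequality, integrated squared error, mode, power divergence, square-root transformation, tilting.

## 1. Introduction

A kernel estimate of a unimodal density can have false modes, both near the peak and in the tails. Hall and Huang (2002) removed them by tilting, in the sense of Hall and Presnell (1999): the observations are given unequal weights, as near to uniform as unimodality permits. Their main result, Theorem 3.3, bounds the $L_2$ error of the tilted estimator, and gives conditions under which the constraint costs nothing to first order. In this paper we prove all three parts of that theorem by a simpler method.

The original proof, which is the only one we know of, proceeds by exhibiting weights that satisfy the constraint. Data in the tails are deleted, and weights are raised in a neighbourhood of the mode whose width is of the order of the bandwidth. We keep this plan. In the original, however, the perturbation has the same order as the noise it must overcome. To show that it succeeds, Hall and Huang appeal twice to the strong approximation of Komlós, Major and Tusnády (1975), and also to technical arguments of Mammen, Marron and Fisher (1992). They then bound a double sum block by block, and use the methods of Hall (1984) to find the size of the unconstrained error.

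All these steps can be avoided. We add to the true density a parabolic cap that is wider than the bandwidth, and more sharply curved than the density, by a logarithmic factor. Its cost is still negligible, but it now dominates the noise, and an elementary exponential bound shows that the estimator is concave near the mode. Elsewhere the derivative of the estimator is a difference of two nonnegative sums, from data on the right and on the left. The same exponential bound determines its sign, provided the *square root* of the modified density is steep enough. This is exactly what the main tail condition says. The cost of tilting is found from a bias and variance calculation, and the unconstrained error is bounded below by looking at the mass of one fixed interval.

Several ingredients are borrowed. Weights in the form of a ratio of densities appear in Hall and Huang's proof of consistency (their Theorem 3.2). The exponential bound is the usual Bernstein–Chernoff argument, applied on a grid. Taking square roots to stabilise the variance of counts is classical (Anscombe (1948)), and slope relative to the square root of probability mass also governs the detection of increases in a density (Dümbgen and Walther (2008)). The bias and variance bounds are standard; see Tsybakov (2009, Section 1.2). Among related methods, Hall and Kang (2005) obtain unimodality by moving the data, and Carroll, Delaigle and Hall (2011) impose shape constraints in the presence of measurement error. Those papers concern different estimators.

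Our proof uses no result of Hall and Huang. Apart from elementary inequalities, it needs only the classical fact that the empirical distribution function $F_n$ of a random sample from $F$ satisfies $\sup|F_n-F|=O_p(n^{-1/2})$ (Dvoretzky, Kiefer and Wolfowitz (1956)).

## 2. Methodology

Let $X_1,\ldots,X_n$ be independent, with density $f$ and distribution function $F$. Given a kernel $K$, a bandwidth $h$ and a probability vector $p=(p_1,\ldots,p_n)$, put $K_h(x)=h^{-1}K(x/h)$ and
$$
\hat f(x|p)=\sum_{i=1}^n p_i\,K_h(x-X_i).
$$
We write $\hat f$ for the ordinary estimator, in which each $p_i=1/n$, and $\|\cdot\|$ for the $L_2$ norm. Departure from uniform weights is measured either by $I(p)=\|\hat f(\cdot|p)-\hat f\|^2$ or by a power divergence of index $\rho>0$,
$$
D_\rho(p)=\frac{n-\sum_i(np_i)^\rho}{\rho(1-\rho)}\quad(\rho\ne1),\qquad D_1(p)=\sum_i p_i\log(np_i).
$$
Hall and Huang's theory takes $0<\rho\le1$.

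A function is *unimodal* if it is nondecreasing up to some point and nonincreasing thereafter. A continuously differentiable density is *strictly unimodal* if its derivative has just one zero in the interior of its support. It is then positive on an open interval, within which its derivative is positive to the left of the mode and negative to the right.

Let $\hat p$ be any minimiser of $I(p)$ subject to unimodality of $\hat f(\cdot|p)$. Fix $B>1$, and let $\bar p$ be any minimiser of $D_\rho(p)$ subject to unimodality and $\max_i np_i\le B$. Both constraint sets are compact, and we shall see that they are nonempty with probability converging to 1.

We compare $\hat p$ and $\bar p$ with the following weights. Let $m$ be the mode of $f$. Let $(\alpha,\beta)$ be an interval in the support of $f$, whose endpoints depend on $n$ and converge to the (possibly infinite) ends of the support. Let $\ell=\ell(n)>0$ satisfy
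$$
\ell^2/\log n\to\infty,\qquad \ell^7h\to0. \tag{2.1}
$$
The choice $\ell=\log n$ is enough for Hall and Huang's theorem. Define the cap $q$, and the capped and truncated density $g$, by
$$
q(x)=\ell\,\max\{\ell^2h^2-(x-m)^2,\,0\},\qquad g=(f+q)\,1_{(\alpha,\beta)}.
$$
Put $w=g/f$ on $(\alpha,\beta)$ and $w=0$ elsewhere, and let
$$
W_i=w(X_i),\qquad \bar W=n^{-1}\sum_iW_i,\qquad \tilde p_i=W_i/(n\bar W).
$$
(If $\bar W=0$, take $\tilde p$ to be uniform.) These weights depend on $f$, and serve only as a device in the proof.

## 3. Theoretical Properties

We use Hall and Huang's four basic assumptions:

(i) $K$ is a symmetric, strictly unimodal density with two Hölder-continuous derivatives and compact support, which by rescaling we take to be $[-1,1]$;

(ii) $h$ is nonrandom and $h\asymp n^{-1/5}$;

(iii) $f$ is strictly unimodal and has two bounded, square-integrable derivatives;

(iv) $f''$ is continuous near $m$, and $f''(m)<0$.

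Put $\mathcal T_\eta=(\alpha,m-\eta)\cup(m+\eta,\beta)$. Our one tail condition is that for each $\eta>0$ there exists $c>0$ such that, for all large $n$,
$$
|f'(x)|\ge c\,\ell h\,f(x)^{1/2}\quad\text{for all }x\in\mathcal T_\eta. \tag{3.1}
$$
The first result says that the comparison weights meet the constraint.

**Theorem 3.1.** *Assume* (i)–(iv), (2.1) *and* (3.1). *Then, with probability converging to* 1, $\hat f(\cdot|\tilde p)$ *is strictly unimodal.*

The second is the main theorem. Define
$$
\lambda=F(\alpha)+1-F(\beta),\qquad \Lambda_0=\int_{-\infty}^\alpha f^2+\int_\beta^\infty f^2 .
$$

**Theorem 3.2.** *Assume* (i)–(iv), (2.1) *and* (3.1), *and fix* $\rho>0$ *and* $B>1$. *Then:*

(a) $\|\hat f(\cdot|\hat p)-f\|^2=O_p(\Lambda_0+\lambda^2+n^{-4/5})$;

(b) $\|\hat f(\cdot|\bar p)-f\|^2=O_p(\lambda+n^{-4/5})$;

(c) *if* $p=\hat p$ *and* $\Lambda_0+\lambda^2=o(n^{-4/5})$, *or if* $p=\bar p$ *and* $\lambda=o(n^{-4/5})$, *then*
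$$
\|\hat f(\cdot|p)-f\|\,\big/\,\|\hat f-f\|\to1\quad\text{in probability}. \tag{3.2}
$$

Theorem 3.2 contains Theorem 3.3 of Hall and Huang (2002). In place of (3.1) they assume that (I) $f(\alpha+h)/f(\alpha)$ and $f(\beta)/f(\beta+h)$ are bounded; (II) for some $\epsilon>0$ and each $\eta>0$, $f=O\{(f')^2n^{(2/5)-\epsilon}\}$ uniformly on $\mathcal T_\eta$; and (III) $nF(\alpha)$ and $n\{1-F(\beta)\}$ diverge. Condition (II) alone gives (3.1) with $\ell=\log n$. Their conclusions are (a)–(c) with two substitutions. In the statements about $\bar p$, $\lambda$ is replaced by the larger quantity $h^{-1/2}\lambda$. In those about $\hat p$, $\Lambda_0$ is replaced by
$$
\Lambda=\int_{-\infty}^\alpha f(x)f(x+2h)\,dx+\int_\beta^\infty f(x)f(x-2h)\,dx ,
$$
and $\Lambda\ge\Lambda_0$ for large $n$ because $f$ is monotone in each tail.

The weaker tail condition makes a difference when $f$ is standard normal, so that $f'(x)^2/f(x)=x^2f(x)$. Take $\ell=(\log n)^{3/5}$, and let $\beta=-\alpha$ be the largest root of $\beta^2f(\beta)=\ell^2h^2$. Then (3.1) holds and $\beta^2\asymp\log n$. Since $\lambda\le2f(\beta)/\beta$ and $\Lambda_0\le f(\beta)\lambda$,
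$$
\Lambda_0+\lambda^2=O(\ell^4h^4\beta^{-5})=O\{n^{-4/5}(\log n)^{-1/10}\}.
$$
Hence (3.2) holds for $\hat p$. Condition (II), on the other hand, forces $\beta^2f(\beta)\ge c\,n^{\epsilon-2/5}$. Then $\Lambda\ge\int_\beta^\infty f^2\asymp f(\beta)^2/\beta$ is of larger order than $n^{-4/5}$, and part (c) of the original theorem does not apply.

## 4. Technical Arguments

Without loss of generality, $m=0$. We take $n$ to be large throughout, and write $c$ and $C$ for positive constants that do not depend on $n$ or $x$ and may change from line to line. By (iv) we may fix $\eta,\kappa>0$ such that $f>0$ and $f''\le-\kappa$ on $[-2\eta,2\eta]$. The cap has height $\ell^3h^2\to0$ and is supported on $[-\ell h,\ell h]\subset(-\eta,\eta)$. Therefore $g$ is bounded uniformly in $n$, and $\sup w\to1$. Put
$$
u(x)=n^{-1}\sum_{i=1}^nW_i\,K_h(x-X_i)=\bar W\,\hat f(x|\tilde p).
$$

**Proof of Theorem 3.1.** We begin with a criterion for a kernel sum to be positive. Let $\psi$ be a fixed, bounded, Hölder-continuous function, and let $\mathcal J=\mathcal J(n)$ be an interval of length at most $n$. Write
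$$
\xi_i(x)=W_i\,\psi\{(x-X_i)/h\},\quad S(x)=\sum_i\xi_i(x),\quad \mu(x)=ES(x),\quad \nu(x)=nE|\xi_1(x)|.
$$
We claim that
$$
\text{if }\ \mu>c\,\ell\,\nu^{1/2}\ \text{ on }\mathcal J,\ \text{ then }\ P(S>0\text{ on }\mathcal J)\to1. \tag{4.1}
$$

To see this, fix $x\in\mathcal J$, let the constant $b\ge1$ bound $|\xi_i|$, and put $t=\mu/(2b\nu)$. Since $0<\mu\le\nu$ we have $0<t\le 1/(2b)$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives $Ee^{-t\xi_i}\le\exp\{(-t\mu+t^2b\nu)/n\}$. Hence
$$
P\{S(x)\le1\}\le e^t\,Ee^{-tS(x)}\le2\exp\{-\mu^2/(4b\nu)\}\le2e^{-c\ell^2},
$$
which by (2.1) tends to zero faster than every power of $n$. By Hölder continuity there is a fixed $k$ such that $|S(x)-S(y)|\le1$ whenever $|x-y|\le n^{-k}$. Choose $O(n^{k+1})$ points of $\mathcal J$ such that every point of $\mathcal J$ is within $n^{-k}$ of one of them. With probability converging to 1, $S>1$ at all the chosen points, and then $S>0$ on $\mathcal J$. This proves (4.1).

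*Near the mode.* Take $\psi=-K''$ and $\mathcal J=[-2h,2h]$, so that $S=-nh^3u''$. On $[-3h,3h]$ we have $g''=f''-2\ell\le-2\ell$. Two integrations by parts show that, for $x\in\mathcal J$,
$$
\mu(x)=-nh^3\int K(v)\,g''(x-hv)\,dv\ge2nh^3\ell .
$$
Also $\nu(x)\le Cnh$, since $g$ is bounded. As $nh^5\asymp1$, (4.1) applies, and
$$
P(u''<0\text{ on }[-2h,2h])\to1. \tag{4.2}
$$

*On either side of the mode.* We have $g'\ge q'\ge2\ell h$ on $(-\ell h,-h]$, and $g'=f'\ge\kappa\ell h$ on $[-\eta,-\ell h)$. Since $g$ is bounded, $(\sqrt g)'\ge c\ell h$ on both intervals. On $(\alpha,-\eta)$, where $g=f$, the same inequality is (3.1). Therefore
$$
\sqrt{g(y)}\ge\sqrt{g(x)}+c\,\ell h\,(y-x)\quad\text{for }\alpha<x\le y\le-h. \tag{4.3}
$$
In particular $g$ is nondecreasing on $(-\infty,-h]$, and $|\alpha|\le C/h\le n$.

Take $\psi=K'$ and $\mathcal J=(\alpha,-2h]$, so that $S=nh^2u'$. Data to the right of $x$ make nonnegative contributions to $S(x)$, and data to the left make nonpositive ones. Let $U$ have density $|K'|/K(0)$ on $(0,1)$. By symmetry of $K$, we have $\mu=\mu_+-\mu_-$ and $\nu=\mu_++\mu_-$, where
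$$
\mu_\pm(x)=nh\,K(0)\,E\,g(x\pm hU).
$$
For $x\in\mathcal J$, Jensen's inequality and (4.3) give
$$
\{E\,g(x+hU)\}^{1/2}\ge E\sqrt{g(x+hU)}\ge\sqrt{g(x)}+c\,\ell h^2,
$$
while $E\,g(x-hU)\le g(x)$ by monotonicity. It follows that $\mu_+>\mu_-$ and
$$
\frac{\mu}{\nu^{1/2}}=\frac{\mu_+-\mu_-}{(\mu_++\mu_-)^{1/2}}\ge\sqrt{\mu_+}-\sqrt{\mu_-}\ge c\,(nh^5)^{1/2}\,\ell .
$$
Thus (4.1) applies again. Reflecting the argument about the origin, we obtain
$$
P\big(u'>0\text{ on }(\alpha,-2h]\ \text{ and }\ u'<0\text{ on }[2h,\beta)\big)\to1. \tag{4.4}
$$

*In the tails.* If $x\le\alpha$, every observation with positive weight lies to the right of $x$. Hence $u'(x)\ge0$, with strict inequality if $u(x)>0$. The reverse inequalities for $u'$ hold when $x\ge\beta$.

On the events in (4.2) and (4.4), therefore, $u$ is unimodal and $u'$ has exactly one zero in the set where $u>0$. This proves the theorem. $\square$

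**Proof of Theorem 3.2.** Put $\delta=\ell^7h^5$, and note that $\delta=o(h^4)$, $n^{-1}=O(\delta)$ and $\lambda\to0$. The cap satisfies $\int q^2\le2\delta$ and $(\int q)^2\le2\ell h\int q^2=O(\delta)$. Since $w-1$ equals $q/f$ on $(\alpha,\beta)$ and $-1$ elsewhere,
$$
(EW_1-1)^2=O(\lambda^2+\delta),\quad E(W_1-1)^2=O(\lambda+\delta),\quad \|g-f\|^2=O(\Lambda_0+\delta). \tag{4.5}
$$
Consequently
$$
E(\bar W-1)^2=O(\lambda^2+\delta). \tag{4.6}
$$
Thus $\bar W\to1$ in probability, and since $\sup w\to1$ we have $P(\max_in\tilde p_i\le B)\to1$. Together with Theorem 3.1 this shows that, with probability converging to 1, $\tilde p$ satisfies the constraints of both minimisation problems, and so
$$
I(\hat p)\le I(\tilde p),\qquad D_\rho(\bar p)\le D_\rho(\tilde p). \tag{4.7}
$$

*The unconstrained error.* Bounding a variance by a second moment gives, for any bounded function $r$,
$$
\int\operatorname{var}\Big\{n^{-1}\sum_i r(X_i)K_h(x-X_i)\Big\}\,dx\le\frac{\|K\|^2}{nh}\,E\,r(X_1)^2\le Ch^4\,E\,r(X_1)^2. \tag{4.8}
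$$
By Taylor's formula,
$$
E\hat f(x)-f(x)=h^2\int_{-1}^1\!\int_0^1v^2K(v)\,(1-s)\,f''(x-shv)\,ds\,dv. \tag{4.9}
$$
Minkowski's inequality shows that the right side has norm at most $h^2\|f''\|$. With (4.8) for $r=1$, this gives
$$
\|\hat f-f\|=O_p(h^2). \tag{4.10}
$$
For a matching lower bound, let $Z=\int_{-\eta}^\eta(f-\hat f)$. By (4.9) and the choice of $\eta$, $EZ\ge ch^2$. Apart from a constant, $-Z$ is an average of $n$ independent variables with values in $[0,1]$, so $\operatorname{var}Z\le n^{-1}=o(h^4)$. Since $Z\le(2\eta)^{1/2}\|\hat f-f\|$, Chebyshev's inequality yields
$$
P(\|\hat f-f\|\ge ch^2)\to1. \tag{4.11}
$$

*The $L_2$ criterion.* The function $u-\hat f$ has mean $K_h*(g-f)$, whose norm is at most $\|g-f\|$. By (4.5), and (4.8) with $r=w-1$,
$$
E\|u-\hat f\|^2=O\{\Lambda_0+\delta+h^4(\lambda+\delta)\}=O(\Lambda_0+\lambda^2+\delta),
$$
where we used $h^4\lambda\le\lambda^2+h^8$. Now
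$$
\hat f(\cdot|\tilde p)-\hat f=\bar W^{-1}\{(u-\hat f)-(\bar W-1)\hat f\},
$$
and $\|\hat f\|=O_p(1)$ by (4.10). Using (4.6) and (4.7), we conclude that
$$
I(\hat p)=O_p(\Lambda_0+\lambda^2+\delta). \tag{4.12}
$$

*Power divergences.* Let $\phi$ be defined by $\phi(1)=\phi'(1)=0$ and $\phi''(t)=t^{\rho-2}$. Since $\sum_i(np_i-1)=0$, the sum $\sum_i\phi(np_i)$ equals $D_\rho(p)$ if $\rho\ne1$, and $nD_1(p)$ if $\rho=1$. As $\rho>0$, the ratio $\phi(t)/(t-1)^2$ extends to a continuous, strictly positive function on $[0,B]$. Write $Q(p)=n^{-1}\sum_i(np_i-1)^2$. Then (4.7) implies that, with probability converging to 1,
$$
Q(\bar p)\le C\,Q(\tilde p)=\frac{C}{n\bar W^2}\sum_i(W_i-\bar W)^2\le\frac{C}{n\bar W^2}\sum_i(W_i-1)^2 .
$$
By (4.5), $Q(\bar p)=O_p(\lambda+\delta)$.

For any $p$, the Cauchy–Schwarz inequality gives
$$
\{\hat f(x|p)-\hat f(x)\}^2\le\hat f(x)\;n^{-1}\sum_i(np_i-1)^2K_h(x-X_i),
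$$
and on integrating we find that $I(p)\le Q(p)\sup\hat f$. Integration by parts shows that
$$
\sup\hat f\le\sup f+h^{-1}\sup|F_n-F|\int|K'|=O_p(1).
$$
Therefore
$$
I(\bar p)=O_p(\lambda+\delta). \tag{4.13}
$$

Finally, $\|\hat f(\cdot|p)-f\|$ and $\|\hat f-f\|$ differ by at most $I(p)^{1/2}$. Since $\delta=o(h^4)$ and $h^4\asymp n^{-4/5}$, parts (a) and (b) follow from (4.10), (4.12) and (4.13). Under the conditions of (c), results (4.12) and (4.13) give $I(p)^{1/2}=o_p(h^2)$, and (3.2) follows from (4.11). $\square$
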